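\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}

\title{Near-Optimal Safe Learning of Bargaining Solutions\\ in General Sum Repeated Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which bargaining solutions can be learned in an unknown repeated game by players who do not trust each other. For two players, $K$ joint actions and $T$ rounds, we require that a player fall at most $\sigma$ below its total maximin reward against any opponent. Up to logarithmic factors, the best possible per-player regret in self-play is then $K^{1/4}T^{3/4}+KT^2/\sigma^2$ for the Nash bargaining solution, and $K^{1/3}T^{2/3}+KT^2/\sigma^2$ for the Kalai--Smorodinsky and egalitarian solutions. No efficient and individually rational solution beats the second rate. In particular, $\sqrt T$ safety forces linear regret in self-play. The same rates hold if safety is replaced by the requirement that no deviation gain more than $\sigma$, and their dependence on $T$ and $\sigma$ extends to episodic Markov games. Finally, a solution can be learned with sublinear regret exactly when it is upper semicontinuous, and with three or more players no efficient and individually rational solution can be learned.
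\end{abstract}

\section{Introduction}

Two agents who interact repeatedly can often earn far more by cooperating than either can secure alone. Bargaining theory says how to divide this surplus when the rewards are known. When they are unknown, the agents must learn both what they can achieve together and what each could secure alone. Meanwhile, each has to protect itself against a partner who may not cooperate.

Powers, Shoham and Vu \cite{powers} asked for a single algorithm that, among other things, is efficient in self-play and safe against every opponent. Tossou, Dimitrakakis, Rzepecki and Hofmann \cite{tossou} gave finite-time versions of these two guarantees for unknown stochastic rewards. In self-play, each of their players has regret $\tilde O(T^{2/3})$ against its share of the egalitarian bargaining solution (EBS), and this exponent is optimal. Against an arbitrary opponent, a different policy has regret $\tilde O(\sqrt T)$ against the maximin value. Their agent is told which kind of opponent it faces. They left open whether the Nash bargaining solution (NBS), the Kalai--Smorodinsky solution (KSS) or other solutions admit sublinear regret, and they proposed Markov games as a further direction.

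In this paper we answer these questions for an agent that is not told the type of its opponent. The KSS has regret exponent $2/3$, which is the best possible for any solution. The NBS is strictly harder, with exponent $3/4$. Moreover, the two guarantees of \cite{tossou} cannot be met by one algorithm: safety regret $\sigma$ costs $KT^2/\sigma^2$ in self-play, whichever solution is targeted. We give an algorithm that attains the whole trade-off for all three solutions. For an arbitrary solution, we characterize when it is learnable, and we reduce its trade-off to a static condition on boxes of games.

\paragraph{Related work}
The closest work is \cite{tossou}, from which we take the model and the two notions of regret. The rate $K^{1/3}T^{2/3}$ for the EBS without a safety constraint is theirs. We also use two of their ideas. One is to probe a maximin value by pairing an optimistic strategy with a pessimistic reply. The other is to let one player take a large gain when it costs the other little.

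With known rewards, equilibria that implement the NBS or the EBS are computed in \cite{littman,munoz}, and \cite{digiovanni} studies the balance between adapting to an opponent and being exploited by it. Safety alone is studied in \cite{odonoghue,ito}. The requirement that the learning algorithms themselves form an equilibrium, and its enforcement by punishment, come from \cite{brafman}.

Bandit algorithms for concave objectives \cite{agrawal} and for Nash welfare \cite{hossain} measure regret in one scalar objective and have no disagreement point to learn. Here each player compares its own reward with its own share, which leads to different rates. The tension between reward and estimation error that drives our first lower bound is familiar from adaptive experiments \cite{erraqabi,simchi}.

Our analysis charges losses to information, in the spirit of \cite{russo,foster}, and uses confidence sets as in \cite{jaksch}. Semicontinuity of bargaining solutions was studied by Jansen and Tijs \cite{jansen}, and the conflict between efficiency and continuity for three players is classical. Our contribution on that point is the equivalence with learnability.

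\paragraph{Paper organization}
Section \ref{sec:setting} defines the problem, Section \ref{sec:methods} describes the algorithm, and Section \ref{sec:theory} states the results with proof sketches. Section \ref{sec:conclusion} discusses what remains open. Complete proofs are in the appendix.

\section{Background and Problem Statement}\label{sec:setting}

Two players share a finite set $\A=\A_1\times\A_2$ of $K$ joint actions. In round $t=1,\dots,T$ they simultaneously choose the components of $a_t\in\A$. They receive rewards $(r_{1,t},r_{2,t})\in[0,1]^2$, drawn from a fixed unknown distribution with mean $\mu(a_t)=(\mu_1(a_t),\mu_2(a_t))$. Actions and rewards are public. We call any map $\mu:\A\to[0,1]^2$ a \emph{game}. A \emph{policy} is a distribution $p$ on $\A$, and its \emph{value} is $\mu(p)=\sum_a p(a)\mu(a)$. Inequalities between vectors or games are entrywise.

\subsection{Solution concepts}

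\begin{definition}[Maximin value and advantage]
The maximin value of player $i$ is $d_i(\mu)=\max_{y\in\Delta(\A_i)}\min_{a_{-i}}\mu_i(y,a_{-i})$. The \emph{advantage} of a policy $p$ is the vector $\mu(p)-d(\mu)$. The policy and its value are \emph{individually rational} if this vector is nonnegative. The \emph{ideal advantage} $b_i(\mu)$ is the largest advantage of player $i$ under an individually rational policy.
\end{definition}

The product of two maximin strategies is individually rational, so $b(\mu)$ is well defined. A value $x$ is \emph{efficient} if no other value $y$ satisfies $y\ge x$.

\begin{definition}[Solution]
A \emph{solution} is a map $f$ that assigns to every game $\mu$ an efficient and individually rational value $f(\mu)$.
\end{definition}

If $b_1b_2=0$, every solution selects $d+b$. Otherwise the three classical solutions are as follows.
\begin{itemize}
\item The EBS \cite{kalai,tossou} maximizes the smaller advantage and, subject to that, the larger one.
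\item The NBS \cite{nash} maximizes the product of the advantages among individually rational values.
\item The KSS \cite{ks} is $d+\lambda b$, for the largest $\lambda$ such that some value $y$ satisfies $y\ge d+\lambda b$.
\end{itemize}
The KSS is indeed an efficient value. If such a $y$ exceeded $d+\lambda b$ for one player, then $\lambda<1$, and mixing in a little of the other player's ideal policy would increase $\lambda$.

\subsection{Performance criteria}

Fix $\delta\in(0,1/50]$. An \emph{algorithm} specifies a strategy for each player. It may depend on $\A$, $T$ and $\delta$, but it knows neither the game nor the opponent. \emph{Self-play} means that both players follow it. Each definition below must hold for all reward distributions.

\begin{definition}[Self-play regret]
An algorithm has \emph{regret $R$ for $f$} if in self-play, with probability at least $1-\delta$,
\[\sum_{t\le n}\big(f_i(\mu)-r_{i,t}\big)\le R\qquad\text{for all players $i$ and all }n\le T.\]
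\end{definition}

\begin{definition}[Safety]
An algorithm is \emph{$\sigma$-safe} if, whenever a player $i$ follows it against any opponent strategy, with probability at least $1-\delta$ we have $\sum_{t\le n}(d_i(\mu)-r_{i,t})\le\sigma$ for all $n\le T$.
\end{definition}

\begin{definition}[Equilibrium]
An algorithm is a \emph{$\sigma$-equilibrium} if no player can raise its expected total reward by more than $\sigma$ by deviating from self-play.
\end{definition}

Opponents and deviators may know the game, but not the other player's private randomness.

\begin{example}[Safety against self-play]\label{ex:conflict}
Consider the game in Table \ref{tab:example}. If $\epsilon=0$, the top-left action is the only efficient outcome, and each round spent elsewhere costs the row player $1/2$. If $\epsilon>0$, the column player can secure $1/2+\epsilon$, so staying at the top left puts it $\epsilon T$ below its maximin reward. It takes about $1/\epsilon^2$ rounds in the right column to tell the two cases apart. Taking $\epsilon$ of order $\sigma/T$, we see that the safety of the column player costs the row player about $T^2/\sigma^2$.
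\end{example}

\begin{table}[h]
\centering\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|}\hline
$\frac34,\ \frac12$ & $\frac14,\ \frac12+\epsilon$\\\hline
$\frac14,\ \frac12$ & $\frac14,\ \frac12+\epsilon$\\\hline
\end{tabular}\qquad\quad
\begin{tabular}{lcccc}\toprule
$\sigma$ & $T^{1/2}$ & $T^{3/5}$ & $T^{5/8}$ & $\ge T^{2/3}$\\\midrule
EBS, KSS & $T$ & $T^{4/5}$ & $T^{3/4}$ & $T^{2/3}$\\
NBS & $T$ & $T^{4/5}$ & $T^{3/4}$ & $T^{3/4}$\\\bottomrule
\end{tabular}
\caption{Left: the game of Example \ref{ex:conflict}. Right: the optimal self-play regret for fixed $K\ge6$, up to logarithmic factors.}\label{tab:example}
\end{table}

\section{Methods Description}\label{sec:methods}

\paragraph{Generic structure}
In each round both players \textbf{a)} build the same box of plausible games, \textbf{b)} compute a policy whose possible losses are covered by the information it collects, and \textbf{c)} turn this policy into a joint action by a deterministic rule. Any deviation is therefore visible, and it triggers a fallback. Algorithm \ref{alg:main} gives the loop.

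\subsection{Construction of the plausible set}

A \emph{box} $B=[\ell,u]$ is the set of games between two games $\ell\le u$. Its \emph{width} at $a$ is $c(a)=\max_i(u_i(a)-\ell_i(a))$. We need boxes $B_t=[\ell_t,u_t]$, computed from the history before round $t$, and a number $W\ge\ln(16/\delta)$ with the following property. For any strategies of the players, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:P}
\mu\in B_t\ \text{ for all }t\le T\qquad\text{and}\qquad\sum_{t\le T}c_t(a_t)^2\le W.
\end{equation}

Let $L=\ln(16KT/\delta)$. For an action played $N$ times, take the intervals of radius $\sqrt{L/(2N)}$ around the empirical means, intersected with $[0,1]$. Take all of $[0,1]$ if $N=0$. Hoeffding's inequality and a union bound give the first part of \eqref{eq:P}. Since $c_t(a)^2\le\min\{1,2L/N\}$, the second part holds with
\begin{equation}\label{eq:W}
W=K\big(1+2L(1+\ln T)\big).
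\end{equation}

\subsection{Admissible policies}

\paragraph{Problem formulation}
Let $w=\sqrt{W/T}$. For a box and a policy $p$, define
\[c(p)=\sum_ap(a)c(a),\qquad I(p)=\sum_ap(a)c(a)^2,\qquad J(p)=1+\frac{I(p)}{w^2}.\]
Note that $I(p)\ge c(p)^2$. We will see that $J$ sums to $O(T)$ over a run, so we can afford a loss proportional to $J(p)$.

\begin{definition}[Admissible policy]
A policy $p$ is \emph{$(\rho,s)$-admissible} for the box $B=[\ell,u]$ if, for both players $i$,
\[\sup_{\nu\in B}f_i(\nu)-u_i(p)\le\rho\,J(p)\qquad\text{and}\qquad d_i(u)-u_i(p)\le s\,J(p).\]
\end{definition}

The difficulty is that $f$ may vary by a constant over an arbitrarily small box. So the policy that attains $f(u)$ need not be admissible.

\paragraph{Solution}
Algorithm \ref{alg:plan} starts from $f(u)$ and asks how much each player could gain if the other conceded $\rho$. If neither could gain much, it plays $f(u)$. Otherwise it gives the larger gain $g_1$ to the player concerned, labeled player 1. Player 2 may then fall below its maximin value, by at most the uncertainty $\Delta$ about that value. If $\Delta$ is too large, the algorithm mixes in a probe $e$ of that value, with weight about $g_1$. At this weight the gain of player 1 pays for the probe, and the information from the probe covers the risk of player 2.

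\begin{algorithm}[t]
\caption{Safe bargaining, as run by player $i$}\label{alg:main}
\begin{algorithmic}[1]
\State $D_0\gets0\in\mathbb R^3$
\For{$t=1,\dots,T$}
\State Compute $B_t$ and an admissible policy $p_t$ for it (for instance by Algorithm \ref{alg:plan})
\State $v_t(a)\gets\big(u_{1,t}(a)/\sqrt T,\ u_{2,t}(a)/\sqrt T,\ c_t(a)^2/\sqrt W\big)$ for all $a$
\State Choose $a_t$ to minimize the Euclidean norm of $D_t=D_{t-1}+v_t(a_t)-v_t(p_t)$
\State Play component $i$ of $a_t$. If the opponent deviates, use the fallback from now on
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Policy computation for a box $[\ell,u]$, with parameters $\eta$, $s$ and $\rho=\kappa\eta$}\label{alg:plan}
\begin{algorithmic}[1]
\State \textbf{if} $c(a)>\eta$ for some $a$ \textbf{then return} $a$\label{l:explore}
\State Let $x=f(u)$, and let $p^*$ be a policy with $u(p^*)=x$
\State $\theta\gets\max\{\rho,\,2c(p^*)/\rho\}$ for the NBS, and $\theta\gets\rho$ otherwise
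\State For $i=1,2$, let $q_i$ maximize $u_i(q)$ subject to $u_{-i}(q)\ge\max\{x_{-i}-\rho,\ d_{-i}(\ell)\}$\label{l:lp}
\State Let $g_i=u_i(q_i)-x_i$, and label the players so that $g_1\ge g_2$
\State \textbf{if} $g_1\le\theta$ \textbf{then return} $p^*$\label{l:opt}
\State \textbf{if} $\Delta:=d_2(u)-d_2(\ell)\le s$ \textbf{then return} $q_1$\label{l:concede}
\State Let $e$ pair a maximin strategy of player 2 in $u$ with a reply of player 1 that minimizes $\ell_2$
\State \textbf{return} $(q_1+g_1e)/(1+g_1)$\label{l:probe}
\end{algorithmic}
\end{algorithm}

\paragraph{Policy execution}
The choice of $a_t$ is a greedy balancing step in the style of Blackwell \cite{blackwell}. Both players break all ties by the same fixed rule, so they need no shared randomness. Each round requires one evaluation of $f$ and a constant number of linear programs.

There are two fallbacks, and both restart the boxes from scratch. In the \emph{defensive} fallback, player $i$ draws its action from a maximin strategy of $u_t$. In the \emph{punishing} fallback, it draws from a strategy that holds the opponent to $d_{-i}(\ell_t)$ in the game $\ell_t$. Such a strategy exists by the minimax theorem.

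\section{Theoretical analysis}\label{sec:theory}

\paragraph{Properties of the bargaining solutions}
A small change in the game can move the share of one player a long way. What matters for learning is whether it can move both shares.

\begin{definition}[Stability]
For $\kappa\ge1$, a solution is \emph{$\kappa$-stable} if $\min_i|f_i(\mu)-f_i(u)|\le\kappa\eta$ whenever $\mu\le u\le\mu+\eta$.
\end{definition}

\begin{proposition}[Stable solutions]\label{prop:stable}
The EBS is $4$-stable and the KSS is $15$-stable.
\end{proposition}

For the NBS, both shares can move by order $\sqrt\eta$. However, this happens only if the Nash policy itself is poorly estimated, and then playing that policy is informative.

\begin{proposition}[Product inequality for the NBS]\label{prop:nash}
Let $f$ be the NBS and $\mu\le u\le\mu+\eta$. Let $u(p)=f(u)$, $\gamma=\max_i(u_i(p)-\mu_i(p))$ and $h=f(\mu)-f(u)$. Then $\min_i|h_i|\le2\eta$ or $|h_1h_2|\le2\gamma$.
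\end{proposition}

Both propositions are proved in Appendix \ref{app:solutions}. Neither assumes that the advantages are bounded away from zero.

\paragraph{Regret analysis}
Write $\Phi_f(K,T)=K^{1/4}T^{3/4}$ if $f$ is the NBS, and $\Phi_f(K,T)=K^{1/3}T^{2/3}$ for any other solution. For the NBS we set $\kappa=2$. Given $\sigma$, we run Algorithm \ref{alg:plan} with
\begin{equation}\label{eq:param}
s=\min\Big\{\frac{\sigma}{16T},\,w^{2/3}\Big\},\qquad
\eta=\begin{cases}\max\{w^2/s^2,\sqrt w\}&\text{for the NBS,}\\ w^2/s^2&\text{otherwise.}\end{cases}
\end{equation}

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $f$ be $\kappa$-stable or the NBS. Assume \eqref{eq:P} and $22\sqrt{WT}\le\sigma\le T$. Then Algorithm \ref{alg:main} has regret
\[O\Big(\kappa\Big(\Phi_f(W,T)+\frac{WT^2}{\sigma^2}\Big)\Big)\]
for $f$. With the defensive fallback it is $\sigma$-safe. With the punishing fallback and $\delta\le1/T$ it is a $\sigma$-equilibrium.
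\end{theorem}
\begin{proof}[Sketch]
Stability, or Proposition \ref{prop:nash}, implies that Algorithm \ref{alg:plan} is $(6\rho,2s)$-admissible. The balancing step makes $J$ sum to at most $4T$. The full proof is in Appendix \ref{app:upper}.
\end{proof}

The number of actions enters only through $W$, so the result extends to games with states. In an \emph{episodic Markov game}, a round is an episode of $H$ steps from a fixed initial state, with $S$ states and $K$ joint actions. The transition law and the distribution of the rewards, which lie in $[0,1/H]^2$, are unknown functions of the step, state and joint action. States and actions are public, and rewards are announced when the episode ends. A \emph{plan} of a player is a deterministic map from within-episode histories to its actions. Maximin values and solutions are those of the finite game whose actions are plans.

\begin{theorem}[Markov games]\label{thm:markov}
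The conclusions of Theorem \ref{thm:upper} hold for episodic Markov games with $W=O\big(H^2S^2K\ln^2(HSKT/\delta)\big)$.
\end{theorem}
The proof is in Appendix \ref{app:markov}.

\paragraph{Lower bounds}
The next theorem applies to every solution. It assumes no symmetry, invariance or continuity.

\begin{theorem}[Lower bounds]\label{thm:lower}
There are absolute constants $c_0,C>0$ with the following property. Let $f$ be any solution on $2\times n$ games, where $n\ge2$, or $n\ge3$ for the NBS. Let $K=2n$, $T\ge C$ and $\sigma>0$. If an algorithm has regret $R$ for $f$ and is $\sigma$-safe or a $\sigma$-equilibrium, then
\[R\ge c_0\min\Big\{T,\ \Phi_f(K,T)+\frac{KT^2}{\sigma^2}\Big\}.\]
\end{theorem}
\begin{proof}[Sketch]
For a general solution we hide the better column of Example \ref{ex:conflict} among $n-1$ columns. For the NBS we place $n-2$ actions at distance about $\lambda$ from the solution, along the tangent to the level curve of the product. Raising one of them by $4\lambda^2$ moves both shares by order $\lambda$. See Appendix \ref{app:lower}.
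\end{proof}

Every algorithm is $T$-safe, so the theorem also covers unconstrained learning. Theorems \ref{thm:upper} and \ref{thm:lower}, with \eqref{eq:W} and Proposition \ref{prop:stable}, give our main result.

\begin{corollary}[The optimal trade-off]
Let $\delta=1/T$, $K\ge6$, $T\ge C$ and $C\sqrt{KT}\ln T\le\sigma\le T$, for a large absolute constant $C$. In the worst case over action sets with at most $K$ joint actions, the smallest regret of a $\sigma$-safe algorithm is, up to a factor $O(\ln^2T)$,
\[K^{1/4}T^{3/4}+\frac{KT^2}{\sigma^2}\ \text{ for the NBS},\qquad K^{1/3}T^{2/3}+\frac{KT^2}{\sigma^2}\ \text{ for the KSS and the EBS}.\]
The same holds for $\sigma$-equilibria.
\end{corollary}

Little is lost by the restriction on $\sigma$, since by Theorem \ref{thm:lower} the regret is linear in $T$ when $\sigma=O(\sqrt{KT})$.

\paragraph{Arbitrary solutions}
For any solution, $(\rho,s)$-admissible policies for all boxes yield regret $O(\rho T+\sqrt{WT})$ and safety $O(sT+\sqrt{WT})$ (Lemma \ref{lem:master}). The converse holds up to a factor $W$. Hence, for fixed $K$, admissibility determines the trade-off of a solution up to logarithmic factors.

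\begin{theorem}[Admissibility is necessary]\label{thm:converse}
Let $f$ satisfy $f(\frac14+\frac\mu2)=\frac14+\frac12f(\mu)$ for all $\mu$. If some $\sigma$-safe algorithm has regret $R$ for $f$, then every box has a $(\rho,s)$-admissible policy with $\rho T=49W(R+2\sqrt T)$ and $sT=48W(\sigma+2\sqrt T)$.
\end{theorem}
\begin{proof}[Sketch]
We run the algorithm on the upper corner of the box and stop it before it can distinguish the games in the box. With positive probability its empirical play is admissible. See Appendix \ref{app:general}.
\end{proof}

The definitions of a solution and of regret make sense for any number of players, with $a_{-i}$ ranging over the joint actions of the others. For a fixed action set and $\delta=1/50$, call $f$ \emph{learnable} if there are algorithms with regret $o(T)$ for $f$.

\begin{theorem}[Learnability]\label{thm:usc}
For any number of players, a solution is learnable if and only if each $f_i$ is upper semicontinuous in $\mu$. Otherwise its optimal regret is $\Omega(T)$. If there are at least three players, each with at least two actions, then no solution is learnable.
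\end{theorem}

The proof is in Appendix \ref{app:general}. It also shows that, already for two players, maximizing the sum of rewards subject to individual rationality is not learnable, however ties are broken.

\section{Conclusion and Future Directions}\label{sec:conclusion}

Two agents can learn each of the three classical bargaining solutions without knowing whether their partner will cooperate. The KSS and the EBS have the best rate that any solution can have, and the NBS is strictly slower. For all three, a safety or incentive tolerance $\sigma$ costs $KT^2/\sigma^2$.

Several questions remain. Our dependence on $K$ is tight in the worst case over action sets, but for square games the last term might be smaller. Our algorithm knows $T$, and it obtains safety and equilibrium with different fallbacks, so we do not claim both at once. For Markov games the dependence on $T$ and $\sigma$ is optimal, because matrix games are a special case. We have not optimized the dependence on $S$ and $H$, and we do not claim computational efficiency there. Average-reward Markov games remain open.

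\begin{thebibliography}{99}\small
\bibitem{agrawal} S. Agrawal and N. Devanur. Bandits with concave rewards and convex knapsacks. \emph{EC}, 2014.
\bibitem{blackwell} D. Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.}, 6, 1956.
\bibitem{brafman} R. Brafman and M. Tennenholtz. Efficient learning equilibrium. \emph{Artificial Intelligence}, 159, 2004.
\bibitem{digiovanni} A. DiGiovanni and A. Tewari. Balancing adaptability and non-exploitability in repeated games. \emph{UAI}, 2022.
\bibitem{erraqabi} A. Erraqabi, A. Lazaric, M. Valko, E. Brunskill and Y.-E. Liu. Trading off rewards and errors in multi-armed bandits. \emph{AISTATS}, 2017.
\bibitem{foster} D. Foster, S. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{JASA}, 58, 1963.
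\bibitem{hossain} S. Hossain, E. Micha and N. Shah. Fair algorithms for multi-agent multi-armed bandits. \emph{NeurIPS}, 2021.
\bibitem{ito} S. Ito, H. Luo, A. Maiti, T. Tsuchiya and Y. Wu. Adversarial learning in games with bandit feedback: logarithmic pure-strategy maximin regret. arXiv:2602.06348, 2026.
\bibitem{jaksch} T. Jaksch, R. Ortner and P. Auer. Near-optimal regret bounds for reinforcement learning. \emph{JMLR}, 11, 2010.
\bibitem{jansen} M. Jansen and S. Tijs. Continuity of bargaining solutions. \emph{Int. J. Game Theory}, 12:91--105, 1983.
\bibitem{kalai} E. Kalai. Proportional solutions to bargaining situations: interpersonal utility comparisons. \emph{Econometrica}, 45, 1977.
\bibitem{ks} E. Kalai and M. Smorodinsky. Other solutions to Nash's bargaining problem. \emph{Econometrica}, 43, 1975.
\bibitem{lattimore} T. Lattimore and C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
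\bibitem{littman} M. Littman and P. Stone. A polynomial-time Nash equilibrium algorithm for repeated games. \emph{Decision Support Systems}, 39, 2005.
\bibitem{munoz} E. Munoz de Cote and M. Littman. A polynomial-time Nash equilibrium algorithm for repeated stochastic games. \emph{UAI}, 2008.
\bibitem{nash} J. Nash. The bargaining problem. \emph{Econometrica}, 18, 1950.
\bibitem{odonoghue} B. O'Donoghue, T. Lattimore and I. Osband. Matrix games with bandit feedback. \emph{UAI}, 2021.
\bibitem{powers} R. Powers, Y. Shoham and T. Vu. A general criterion and an algorithmic framework for learning in multi-agent systems. \emph{Machine Learning}, 67, 2007.
\bibitem{russo} D. Russo and B. Van Roy. Learning to optimize via information-directed sampling. \emph{NeurIPS}, 2014.
\bibitem{simchi} D. Simchi-Levi and C. Wang. Multi-armed bandit experimental design: online decision-making and adaptive inference. \emph{AISTATS}, 2023.
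\bibitem{tossou} A. Tossou, C. Dimitrakakis, J. Rzepecki and K. Hofmann. Near-optimal online egalitarian learning in general sum repeated matrix games. arXiv:1906.01609, 2019. A version appeared at \emph{AAMAS} 2020.
\end{thebibliography}

\appendix

\section{Notations and terminology}

The subscript $i$ denotes a player and $-i$ the other player. A function on $\A$ is extended linearly to policies. A scalar added to a vector or a game is added to every entry. We often use that $\mu\le u\le\mu+\eta$ implies $d(\mu)\le d(u)\le d(\mu)+\eta$. The notation $O(\cdot)$ hides absolute constants. In a \emph{Bernoulli game} all rewards are independent Bernoulli variables with the given means.

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\subsection{The policy computation is admissible}

\begin{lemma}\label{lem:plan}
Let $0<s\le\eta$ and $w^2\le\eta s^2$. Suppose that $f$ is $\kappa$-stable, or that $f$ is the NBS, $\kappa=2$ and $w\le\eta^2$. Then for every box, Algorithm \ref{alg:plan} returns a $(6\rho,2s)$-admissible policy.
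\end{lemma}

\begin{proof}
Suppose line \ref{l:explore} returns $a$. Then $J(a)\ge\eta^2/w^2\ge\eta/s^2\ge1/s\ge1/\rho$. All values lie in $[0,1]$, so $a$ is admissible.

From now on all widths are at most $\eta$. The programs in line \ref{l:lp} are feasible, because $x\ge d(u)\ge d(\ell)$ makes $p^*$ feasible. Thus $0\le g_i\le1$.

Fix $\nu\in B$ and a policy $q$ with $\nu(q)=f(\nu)$, and put $h=f(\nu)-x$. Then
\begin{equation}\label{eq:q}
u(q)\ge x+h\ge d(\nu)\ge d(\ell).
\end{equation}
By stability, or by Proposition \ref{prop:nash} with $\gamma\le c(p^*)$,
\begin{equation}\label{eq:dich}
\min_i|h_i|\le\rho\qquad\text{or}\qquad|h_1h_2|\le\rho\theta.
\end{equation}

\emph{Claim (a): $h_i\le\max\{g_i,\theta\}$ for both $i$.} If $h_{-i}\ge-\rho$, then by \eqref{eq:q} the policy $q$ is feasible in the program that defines $q_i$, and so $h_i\le g_i$. If $h_{-i}<-\rho$, either alternative in \eqref{eq:dich} gives $|h_i|\le\theta$.

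\emph{Claim (b): if $g_1>\theta$, then $h_2\le\rho$.} Suppose $h_2>\rho$. In the game $u$, the policy $(q+q_1)/2$ has value at least $x+\frac12(h_1+g_1,\ h_2-\rho)$. Since $x$ is efficient, $h_1<-g_1$. Then $|h_1|>\theta\ge\rho$ and $|h_2|>\rho$, which contradicts \eqref{eq:dich}.

We now check the three remaining outputs.

\emph{Line \ref{l:opt}.} Here $u(p^*)=x\ge d(u)$, and $f_i(\nu)-u_i(p^*)\le\theta$ by (a). For a stable solution $\theta=\rho$. For the NBS, $w\le\rho^2$ gives
\[2c(p^*)/\rho\le\rho\big(1+c(p^*)^2/\rho^4\big)\le\rho J(p^*).\]
In both cases $\theta\le\rho J(p^*)$.

\emph{Line \ref{l:concede}.} Now $g_1>\theta$. Player 1 has $u_1(q_1)=x_1+g_1$, which is at least $d_1(u)$ and, by (a), at least $f_1(\nu)$. Player 2 has $u_2(q_1)\ge x_2-\rho\ge f_2(\nu)-2\rho$ by (b), and $u_2(q_1)\ge d_2(\ell)\ge d_2(u)-s$.

\emph{Line \ref{l:probe}.} Now $g_1>\theta\ge\rho\ge\eta$ and $\Delta>s$. Let $p$ be the output. The probe satisfies $u_2(e)\ge d_2(u)$ and $\ell_2(e)\le d_2(\ell)$, so $c(e)\ge\Delta$. Its weight in $p$ is at least $g_1/2$. Hence
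\begin{equation}\label{eq:J}
J(p)\ge\frac{g_1\Delta^2}{2w^2}\ge\frac{g_1}{2\eta}\Big(\frac\Delta s\Big)^2,\qquad\text{so that}\qquad 6\rho J(p)\ge3g_1\quad\text{and}\quad2sJ(p)\ge\Delta.
\end{equation}
Since $u(e)\ge x-1$, we have $u_1(p)\ge x_1$ and $u_2(p)\ge x_2-\rho-g_1$. By (a) and (b), $f_i(\nu)-u_i(p)\le2\rho+g_1\le3g_1$ for both players. Also $u_1(p)\ge x_1\ge d_1(u)$ and $u_2(p)\ge d_2(\ell)=d_2(u)-\Delta$. Together with \eqref{eq:J}, this proves admissibility.
\end{proof}

\subsection{From admissibility to regret}

\begin{lemma}\label{lem:master}
Let $f$ be any solution and assume \eqref{eq:P}. If every $p_t$ is $(\rho,s)$-admissible, then Algorithm \ref{alg:main} has regret $4\rho T+7\sqrt{WT}$. Let $\sigma_0=4sT+11\sqrt{WT}$. The algorithm is $\sigma_0$-safe with the defensive fallback. It is a $\sigma_0$-equilibrium with the punishing fallback if $\delta\le1/T$.
\end{lemma}

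\begin{proof}
\emph{Self-play.} By \eqref{eq:P} and Fact \ref{fact:azuma}, the following event $G$ has probability at least $1-\delta/2$: property \eqref{eq:P} holds, and
\[\Big|\sum_{t\le n}\big(\mu_i(a_t)-r_{i,t}\big)\Big|\le\sqrt{T\ln(16/\delta)/2}\le\sqrt{WT/2}\qquad\text{for both $i$ and all }n\le T.\]
We work on $G$. The minimum over $a_t$ is at most the average under $p_t$, and the cross term has mean zero. Therefore
\[\|D_t\|^2\le\|D_{t-1}\|^2+\sum_ap_t(a)\|v_t(a)-v_t(p_t)\|^2\le\|D_{t-1}\|^2+\frac1{2T}+\frac{I_t(p_t)}W,\]
where we used $c_t^4\le c_t^2$. With $X=\sum_{t\le T}I_t(p_t)/W$, this gives $\|D_t\|^2\le\frac12+X$ for all $t$. The third coordinate of $D_T$ and \eqref{eq:P} yield $WX\le W+\sqrt{W(\frac12+X)}$. As $W\ge1$, we get $X\le3$. Consequently
\[\|D_t\|\le2\quad\text{for all }t,\qquad\sum_{t\le T}J_t(p_t)=T(1+X)\le4T.\]

Decompose $f_i(\mu)-r_{i,t}$ as
\[\big[f_i(\mu)-u_{i,t}(p_t)\big]+\big[u_{i,t}(p_t)-u_{i,t}(a_t)\big]+\big[u_{i,t}(a_t)-\mu_i(a_t)\big]+\big[\mu_i(a_t)-r_{i,t}\big],\]
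and sum over any interval $\mathcal I$ of rounds. The first sum is at most $4\rho T$ by admissibility. The second is at most $4\sqrt T$ by the bound on $D_t$. The third is at most $\sum_tc_t(a_t)\le\sqrt{WT}$. The fourth is at most $\sqrt{2WT}$. This proves the regret bound. Since $d_i(\mu)\le d_i(u_t)$, the same argument shows that on $G$,
\begin{equation}\label{eq:interval}
\sum_{t\in\mathcal I}\big(d_i(\mu)-r_{i,t}\big)\le4sT+7\sqrt{WT}\qquad\text{for both $i$ and every interval }\mathcal I.
\end{equation}

\emph{The fallbacks.} Let player $i$ use the defensive fallback. Let $m_t$ be the expectation of $u_{i,t}(a_t)$ given the past and the opponent's action. Then $m_t\ge d_i(u_t)$, so under \eqref{eq:P},
\[d_i(\mu)-r_{i,t}\le\big[m_t-u_{i,t}(a_t)\big]+c_t(a_t)+\big[\mu_i(a_t)-r_{i,t}\big].\]
Each bracket is a martingale difference with range 1. Apply Fact \ref{fact:azuma} to each at level $\delta/8$. With probability at least $1-\delta/2$, all partial sums of $d_i(\mu)-r_{i,t}$ from the start of the fallback are then at most $3\sqrt{WT}$.

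In the punishing fallback, the conditional expectation of $\ell_{-i,t}(a_t)$ is at most $d_{-i}(\ell_t)$, which under \eqref{eq:P} is at most $d_{-i}(\mu)$. The same argument bounds all partial sums of $r_{-i,t}-d_{-i}(\mu)$ by $3\sqrt{WT}$, with the same probability.

\emph{Arbitrary opponents.} Couple the play against a given opponent with a self-play run, by using the same randomness for nature in both. The runs coincide before the first round $\tau$ in which a deviation is seen. With probability at least $1-\delta$, the event $G$ holds in the self-play run and the fallback bound holds in the other run.

For safety, we add \eqref{eq:interval} for the rounds before $\tau$, at most 1 for round $\tau$, and $3\sqrt{WT}$ for the later rounds. The total is at most $\sigma_0$.

For equilibrium, a deviator gains nothing before $\tau$ and at most 1 in round $\tau$. After $\tau$ it earns at most $(T-\tau)d_{-i}(\mu)+3\sqrt{WT}$. By \eqref{eq:interval}, in self-play it earns at least $(T-\tau)d_{-i}(\mu)-4sT-7\sqrt{WT}$ in those rounds. The failure event adds at most $\delta T\le1$ to the expected gain. As $W\ge4$, the total is at most $\sigma_0$.
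\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The parameters \eqref{eq:param} satisfy $s\le w^{2/3}\le\eta$ and $w^2\le\eta s^2$, and also $w\le\eta^2$ for the NBS. Apply Lemma \ref{lem:plan}, and then Lemma \ref{lem:master} with $(6\kappa\eta,2s)$. The safety or equilibrium parameter is $8sT+11\sqrt{WT}\le\sigma$, and the regret is $24\kappa\eta T+7\sqrt{WT}$. Since $W\le T$, we have $\sqrt{WT}\le W^{1/3}T^{2/3}\le W^{1/4}T^{3/4}$. Hence $\sqrt{WT}\le\Phi_f(W,T)$ and $\eta T\le\Phi_f(W,T)+256WT^2/\sigma^2$.
\end{proof}

\section{On the bargaining solutions}\label{app:solutions}

We prove Propositions \ref{prop:stable} and \ref{prop:nash} together. Let $\mu\le u\le\mu+\eta$. Write $x=f(u)=u(p)$, $x'=f(\mu)=\mu(q)$ and $h=x'-x$. Let $z=x-d(u)$ and $z'=x'-d(\mu)$ be the two advantage vectors. Suppose that $|h_1|,|h_2|>\kappa\eta$, where $\kappa\ge2$.

The coordinates of $h$ are not both positive, because $u(q)\ge x'$ and $x$ is efficient in $u$. They are not both negative, because $\mu(p)\ge x-\eta$ and $x'$ is efficient in $\mu$. So we may label the players such that $h=(\alpha,-\beta)$ with $\alpha,\beta>\kappa\eta$. Since $0\le d(u)-d(\mu)\le\eta$,
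\begin{equation}\label{eq:z}
z_1'\ge z_1+\alpha,\qquad z_2\ge z_2'+\beta-\eta.
\end{equation}
The advantage of a fixed policy differs by at most $\eta$ between the two games. Thus, in both games, the policy $(p+q)/2$ has advantage at least
\begin{equation}\label{eq:mid}
\frac{z+z'-\eta}2\ \ge\ \Big(z_1+\frac{\alpha-\eta}2,\ \ z_2'+\frac{\beta-2\eta}2\Big).
\end{equation}
In particular, both ideal advantages exceed $(\kappa-2)\eta/2\ge0$ in both games.

\paragraph{The EBS ($\kappa=4$)}
The largest achievable minimum advantage differs by at most $\eta$ between the games, so $\min_iz_i\le z_2'+\eta$. Also $\min_iz_i\le z_1$. Both coordinates in \eqref{eq:mid} therefore exceed $\min_iz_i$. This contradicts the definition of $f(u)$.\qed

\paragraph{The KSS ($\kappa=15$)}
Let $b$ and $b'$ be the ideal advantages in $u$ and $\mu$. Let $m$ be the smallest of these four numbers, and let it belong to player $j$. Then $m>2\eta$, so $\omega=1+2\eta/m\le2$. Let $Z$ be the set of nonnegative vectors that lie below the advantage of some policy in $u$. Define $Z'$ in the same way for $\mu$.

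We claim that $Z'\subseteq\omega Z$. Given $y\in Z'$, some policy has advantage at least $y-\eta$ in $u$. The average of the two ideal policies of $u$ has advantage at least $(m/2,m/2)$. Mixing these policies with weights $1/\omega$ and $(\omega-1)/\omega$ gives advantage at least $y/\omega$, as claimed. In the same way, $Z\subseteq\omega Z'$.

It follows that $b'\le\omega b$ and $b\le\omega b'$. Write $z=\lambda b$ and $z'=\lambda'b'$. Then $\lambda'b\le\omega z'\in\omega^2Z$, so $\lambda'\le\omega^2\lambda$ and $z'\le\omega^3z$. By symmetry $z\le\omega^3z'$. Hence
\[|z_j-z_j'|\le(\omega^3-1)\min\{z_j,z_j'\}\le7(\omega-1)m=14\eta.\]
This contradicts \eqref{eq:z} for either value of $j$.\qed

\paragraph{The NBS ($\kappa=2$)}
By \eqref{eq:mid} both maximal products are positive, so all coordinates of $z$ and $z'$ are positive. We use first-order optimality of the logarithm of the product twice: at $x$ in the direction of $u(q)\ge x'$, and at $x'$ in the direction of $\mu(p)\ge x-\gamma$. This gives
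\[\frac\alpha{z_1}-\frac\beta{z_2}\le0,\qquad\frac{-\alpha-\gamma}{z_1'}+\frac{\beta-\gamma}{z_2'}\le0.\]
The second inequality, then \eqref{eq:z}, then the first inequality give
\[2\gamma\ge\gamma(z_1'+z_2')\ge\beta z_1'-\alpha z_2'\ge(\beta z_1-\alpha z_2)+2\alpha\beta-\alpha\eta\ge\alpha\beta.\]
This is Proposition \ref{prop:nash}.\qed

\section{Proof of Theorem \ref{thm:markov}}\label{app:markov}

Given the previous episodes, any behavior of a player within an episode is equivalent to drawing a plan at its start. So we have a repeated game whose joint actions $\pi$ are pairs of plans. A plan is seen only along the realized trajectory, but this is all that the proof of Lemma \ref{lem:master} needs. The coupled runs agree until a deviation is seen, and the fallbacks use only the boxes. It remains to construct boxes that satisfy \eqref{eq:P} from the observed trajectories.

Let $L=\ln(40HSKT/\delta)$. To a triple (step, state, joint action) visited $N$ times before episode $t$, assign $\beta=\min\{1,\sqrt{SL/N}\}$. Consider the empirical model, with arbitrary estimates when $N=0$. Apply Hoeffding's inequality, with a union bound over triples, counts, players and subsets of states. With probability at least $1-\delta/8$, at all times every estimated transition law is within $\beta$ of the truth in total variation, and every estimated mean reward is within $\beta/H$. We work on this event.

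Fix $t$ and $\pi$. Let $Q$ and $\hat Q$ be the laws of the state--action trajectory in the true and empirical models. Let $\beta_1,\dots,\beta_H$ be the numbers met along a trajectory, and let $\psi=\min\{1,\sum_k\beta_k\}$. We claim that
\begin{equation}\label{eq:tv}
\TV(Q,\hat Q)\le2\min\{\E_Q\psi,\ \E_{\hat Q}\psi\}.
\end{equation}
Couple the trajectories so that, while they agree, they split at step $k$ with conditional probability at most $\beta_k$. Let $\zeta$ be the first step at which the running sum of the $\beta_k$ along the $Q$-trajectory reaches 1, with $\zeta=H+1$ if it never does. The probability of a split is at most $Q(\zeta\le H)+\E_Q\sum_{k<\zeta}\beta_k\le2\E_Q\psi$. Exchanging the models proves \eqref{eq:tv}.

Returns lie in $[0,1]$ and $\sum_k\beta_k/H\le\psi$. So the value of $\pi$ in the empirical model is within $3\E_{\hat Q}\psi$ of $\mu(\pi)$. Define $B_t$ by the intervals of this radius, intersected with $[0,1]$. Then $\mu\in B_t$, and by \eqref{eq:tv},
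\[c_t(\pi)\le6\E_{\hat Q}\psi\le6\big(\E_Q\psi+\TV(Q,\hat Q)\big)\le18\E_Q\psi.\]

Let $Y_t\in[0,1]$ be the realized value of $\psi^2$ in episode $t$, and let $\bar Y_t$ be its expectation given the past and $\pi_t$. Then $c_t(\pi_t)^2\le324\bar Y_t$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_t(\bar Y_t/2-Y_t)$ is a supermartingale. With probability at least $1-\delta/8$ we thus have $\sum_t\bar Y_t\le2\sum_tY_t+2\ln(8/\delta)$. Finally, $\psi^2\le H\sum_k\beta_k^2$, and each of the $HSK$ triples is visited at most once per episode. Therefore $\sum_tY_t\le H^2SK(1+SL(1+\ln T))$. This proves \eqref{eq:P} with the stated $W$.\qed

\section{Proof of the lower bounds in Theorem \ref{thm:lower}}\label{app:lower}

We consider self-play in Bernoulli games. Put $R'=R+2\sqrt T$ and $\sigma'=\sigma+2\sqrt T$. By Fact \ref{fact:azuma}, for a fixed player $i$, each of the following events has probability at least $1-\delta-e^{-8}\ge0.97$, the second provided that the algorithm is $\sigma$-safe:
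\begin{equation}\label{eq:pseudo}
\max_{\tau\le T}\sum_{t\le\tau}\big(f_i(\mu)-\mu_i(a_t)\big)\le R',\qquad\max_{\tau\le T}\sum_{t\le\tau}\big(d_i(\mu)-\mu_i(a_t)\big)\le\sigma'.
\end{equation}
This section uses only $\tau=T$, so the bounds also apply to guarantees that hold only at the final time.

\begin{lemma}[Change of measure]\label{lem:change}
Let $G_1,\dots,G_k$ be disjoint sets of joint actions, and let $N$ be the number of rounds played in their union. Suppose $\mu^{(j)}$ differs from $\mu^{(0)}$ only in the means of player 2 on $G_j$, by $\epsilon$, and that these means lie in $[1/4,3/4]$. If $\Prob_0(N\le m)\ge0.9$ and $\epsilon^2\min\{m,T\}\le k/20$, then $\Prob_j(N\le m)\ge1/2$ for some $j\ge1$.
\end{lemma}
\begin{proof}
Stop the play as soon as the count exceeds $m$, before that round's rewards are drawn. The stopped history determines whether $N\le m$. By Fact \ref{fact:kl}, the divergences from its law under $\mu^{(0)}$ to its laws under the $\mu^{(j)}$ sum to at most $6\epsilon^2\min\{m,T\}$. One of them is at most $0.3$. The corresponding total variation distance is at most $\sqrt{0.15}<0.4$.
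\end{proof}

\paragraph{Any solution}
Player 1 chooses the row. In $\mu^{(0)}$, entry $(1,1)$ has mean $(3/4,1/2)$ and all other entries have mean $(1/4,1/2)$. Efficiency forces $f(\mu^{(0)})=(3/4,1/2)$. Let $k=n-1\ge K/4$, and let $G_j$ be column $j+1$. The game $\mu^{(j)}$ raises the means of player 2 on $G_j$ by
\[\epsilon=\min\big\{1/4,\ \sqrt{k/(40R')}\big\}.\]
Then $f_2(\mu^{(j)})=d_2(\mu^{(j)})=1/2+\epsilon$, and no entry gives player 2 more than this.

We may assume $R'\le T/4$, as otherwise \eqref{eq:lb} below holds. By \eqref{eq:pseudo} for player 1, $\Prob_0(N\le2R')\ge0.9$. Lemma \ref{lem:change} gives a $j$ with $\Prob_j(N\le T/2)\ge1/2$. In that game,
\[\sum_{t\le T}\big(d_2(\mu^{(j)})-\mu^{(j)}_2(a_t)\big)\ge\epsilon(T-N).\]
The right side is always nonnegative, and it is at least $\epsilon T/2$ with probability at least $1/2$.

By \eqref{eq:pseudo}, $R'\ge\epsilon T/2$. If the algorithm is $\sigma$-safe, then also $\sigma'\ge\epsilon T/2$. If it is a $\sigma$-equilibrium, then $\sigma\ge\epsilon T/4$, because player 2 could always play column $j+1$. In both cases $\sigma'\ge\epsilon T/4$.

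If $\epsilon=1/4$, we get $R'\ge T/8$. Otherwise we get $(R')^3\ge kT^2/160$ and $R'(\sigma')^2\ge kT^2/640$. So, for an absolute constant $c_1>0$,
\begin{equation}\label{eq:lb}
R'\ge c_1\min\big\{T,\ K^{1/3}T^{2/3}+KT^2/(\sigma')^2\big\}.
\end{equation}

\paragraph{The NBS}
By \eqref{eq:lb} we may assume $K\le T$. Let $k=n-2\ge K/6$, $\lambda=(k/(320T))^{1/4}\le1/4$ and $\epsilon=4\lambda^2$. Then $\epsilon^2T=k/20$. Let $\mu^{(0)}$ be the game
\[\renewcommand{\arraystretch}{1.3}
\begin{array}{|c|c|c|c|c|}\hline
0,\,0&0,\,0&0,\,0&\cdots&0,\,0\\\hline
0,\,0&\frac12,\,\frac12&\frac12+\lambda,\,\frac12-\lambda&\cdots&\frac12+\lambda,\,\frac12-\lambda\\\hline
\end{array}\]
Let $G_j$ consist of the entry $(2,j+2)$, and let $\mu^{(j)}$ raise the mean of player 2 there by $\epsilon$. The zero row and the zero column give $d=(0,0)$ in all these games.

In $\mu^{(0)}$ the coordinates of any value sum to at most 1, so the NBS is $(1/2,1/2)$. We claim that in $\mu^{(j)}$ it is $x=(\frac12+\lambda,\ \frac12-\lambda+4\lambda^2)$. By the inequality of arithmetic and geometric means, it suffices that every entry $y$ satisfy $y_1/x_1+y_2/x_2\le2$. The only entry not below $x$ is $(1/2,1/2)$, and for it
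\[\frac1{1+2\lambda}+\frac1{1-2\lambda+8\lambda^2}=\frac{2+8\lambda^2}{1+4\lambda^2+16\lambda^3}\le2.\]

By \eqref{eq:pseudo} for player 2, $\Prob_0(\lambda N\le R')\ge0.9$. By Lemma \ref{lem:change}, $\Prob_j(\lambda N\le R')\ge1/2$ for some $j$. By \eqref{eq:pseudo} for player 1, $\Prob_j(\lambda(T-N)\le R')\ge0.9$. These two events intersect, so $R'\ge\lambda T/2=\Omega(K^{1/4}T^{3/4})$.

\paragraph{Conclusion of the proof}
By \eqref{eq:lb}, $R'\ge c_1T^{2/3}$. Hence $R\ge R'/2$ once $T$ exceeds an absolute constant. If $\sigma\ge\sqrt T$, then $\sigma'\le3\sigma$. If $\sigma<\sqrt T$, then $KT^2/(\sigma')^2\ge T/9$. In either case we may replace $\sigma'$ by $\sigma$ in \eqref{eq:lb} at the cost of a constant factor.\qed

\section{Arbitrary solutions}\label{app:general}

\subsection{Proof of Theorem \ref{thm:converse}}

Fix a box $B=[\ell,u]$ with width $c$. For $\nu\in B$, let $\tilde\nu$ be the Bernoulli game with means $\frac14+\frac\nu2$. For each player $i$, choose $\nu^{(i)}\in B$ with $f_i(\nu^{(i)})\ge\sup_Bf_i-1/T$. Run the algorithm in self-play, and let $\tau\le T$ be the first round with
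\[\sum_{t\le\tau}\big(1/T+c(a_t)^2\big)\ge1/24.\]
Stop before the rewards of round $\tau$ are drawn. By Fact \ref{fact:kl}, each earlier round contributes at most $3c(a_t)^2$ to the divergence between the laws of the stopped history under $\tilde u$ and under $\tilde\nu^{(i)}$. This divergence is thus at most $1/8$, and the total variation distance is at most $1/4$.

Let $p$ be the empirical distribution of $a_1,\dots,a_\tau$. With $R'$ and $\sigma'$ as in Appendix \ref{app:lower}, consider the four inequalities
\[\tau\big(f_i(\nu^{(i)})-\nu_i^{(i)}(p)\big)\le2R',\qquad\tau\big(d_i(u)-u_i(p)\big)\le2\sigma'\qquad(i=1,2).\]
By \eqref{eq:pseudo} and the assumption on $f$, the left one fails with probability at most $0.03$ under $\tilde\nu^{(i)}$, and hence at most $0.28$ under $\tilde u$. The right one fails with probability at most $0.03$ under $\tilde u$. The four failure probabilities sum to less than 1, so some realization $(\tau,p)$ satisfies all four inequalities.

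By the definition of $\tau$, we have $1/\tau\le24(1+TI(p))/T\le24WJ(p)/T$. Since $\nu^{(i)}\le u$,
\[\sup_Bf_i-u_i(p)\le\frac1T+\frac{48WR'}TJ(p)\le\frac{49WR'}TJ(p),\qquad d_i(u)-u_i(p)\le\frac{48W\sigma'}TJ(p).\]
This is the required admissibility.\qed

\subsection{Proof of Theorem \ref{thm:usc}}

Distances between games are in the supremum norm.

\paragraph{Sufficiency}
Fix $\epsilon>0$. By upper semicontinuity, each game $\nu$ has an open neighborhood $U_\nu$, of radius at most $\epsilon$, on which $f\le f(\nu)+\epsilon$. The set of games is compact. By the Lebesgue number lemma, there is an $\eta>0$ such that every ball of radius $\eta$ lies in some $U_\nu$.

The players first play each joint action often enough that, with probability at least $1-\delta/2$, the empirical game is within $\eta$ of $\mu$. The length of this phase does not depend on $T$. They then pick $\nu$ such that $U_\nu$ contains the ball of radius $\eta$ around the empirical game, and a policy $p$ with $\nu(p)=f(\nu)$. From then on they play the joint action that lags most behind its expected count under $p$. This keeps every count within $K$ of its target.

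If $\mu\in U_\nu$, then $f(\mu)\le\nu(p)+\epsilon\le\mu(p)+2\epsilon$. By Fact \ref{fact:azuma}, the regret is $2\epsilon T+o(T)$. As $\epsilon$ is arbitrary, the optimal regret is $o(T)$.

\paragraph{Necessity}
Suppose $\nu^{(k)}\to\mu$ and $f_i(\nu^{(k)})\ge f_i(\mu)+\epsilon$ for all $k$, where $\epsilon>0$. Suppose also that there are algorithms with $R/T\to0$ along some sequence of horizons tending to infinity. Use Bernoulli games, and let $\bar r$ be the average reward vector.

For fixed $T$, the law of the play under $\nu^{(k)}$ converges in total variation to its law under $\mu$. So under $\mu$, with probability at least $1-2\delta$,
\[\bar r\ge f(\mu)-R/T\qquad\text{and}\qquad\bar r_i\ge f_i(\mu)+\epsilon-R/T.\]
By Fact \ref{fact:azuma}, with probability tending to 1, $\bar r$ is within $o(1)$ of a value of $\mu$. The set of values is compact. Hence some value $y$ satisfies $y\ge f(\mu)$ and $y_i\ge f_i(\mu)+\epsilon$, which contradicts efficiency. So the optimal regret is $\Omega(T)$, with a constant that depends on $f$.

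\paragraph{Three or more players}
Choose two joint actions $a\ne a'$ in which player 3 uses its first action. Let all means be $1/2$, except that
\[\mu_1(a)=1,\quad\mu_3(a)=\tfrac12-\epsilon,\qquad\mu_2(a')=1,\quad\mu_3(a')=\tfrac12-\epsilon',\]
where $\epsilon,\epsilon'\in[0,1/2]$. By using its second action, player 3 fixes all means at $1/2$. Its own means never exceed $1/2$, and those of the others are never below $1/2$. So every maximin value is $1/2$.

If $\epsilon=0<\epsilon'$, individual rationality excludes $a'$, and efficiency forces $f_1=1$. Likewise $f_2=1$ if $\epsilon'=0<\epsilon$. Upper semicontinuity at $\epsilon=\epsilon'=0$ would require $f_1=f_2=1$. But every value satisfies $y_1+y_2\le3/2$. So no solution is upper semicontinuous.\qed

\paragraph{The sum of rewards}
Take a $2\times3$ game whose first row and first column are zero, and whose other two entries are $(\frac34+\epsilon,\frac14)$ and $(\frac14,\frac34+\epsilon')$. Maximizing the sum selects the first entry if $\epsilon>\epsilon'$ and the second if $\epsilon'>\epsilon$. Upper semicontinuity at $\epsilon=\epsilon'=0$ would require both players to receive $3/4$, which is infeasible.

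\section{Previously known results}

\begin{fact}[Maximal Hoeffding--Azuma inequality \cite{hoeffding}]\label{fact:azuma}
Let $X_1,\dots,X_T$ be martingale differences, each lying, given the past, in an interval of length 1. Then $\Prob(\max_{n\le T}\sum_{t\le n}X_t\ge y)\le e^{-2y^2/T}$ for all $y>0$.
\end{fact}

\begin{fact}[Divergence bounds {\cite[Chapters 14 and 15]{lattimore}}]\label{fact:kl}
For a fixed algorithm, the Kullback--Leibler divergence between the laws of a stopped history in two games equals the expected sum, under the first game, of the divergences between the reward distributions sampled in that history. For Bernoulli laws with means $y$ and $y'\in[1/4,3/4]$, the divergence is at most $(y-y')^2/(y'(1-y'))\le6(y-y')^2$. Finally, $\TV\le\sqrt{\mathrm{KL}/2}$.
\end{fact}

\end{document}
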